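# The Learned Cramér–Rao Bound as the Limit of Learned Estimators: Sharp Training-Set Size for Smooth Unknown Measurement Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a measurement model is known only through parameter–measurement pairs, both the estimator and its Cramér–Rao bound (CRB) must be learned. We show that these two tasks are equivalent when the number $n$ of i.i.d. snapshots is large. We consider identifiable models that are $\beta$-smooth ($\beta>1$) in a parameter of fixed dimension $d$, with a regular prior on a cube and an arbitrary measurement space. With $O(n^{1+d/(2\beta)})$ additional pairs, any estimator can be converted into a single-snapshot score model whose capped, prior-averaged learned CRB is at most the estimator's mean square error, up to $\varepsilon/n$. Conversely, given a bounded pilot statistic that identifies the parameter, any score model can be converted into an estimator that attains its learned CRB to the same accuracy. For every class that has a known pilot and contains the small smooth relabelings of one model, the true CRB is therefore attainable from about $N$ pairs if and only if the Fisher score is learnable from about $N$ pairs and $N\gg n^{1+d/(2\beta)}$. For general smooth identifiable models with $K$ outcomes, the condition is $N\gg K+n^{1+d/(2\beta)}$, and no pilot needs to be supplied.

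## I. Introduction

The Bayesian Cramér–Rao bound is a standard benchmark for estimators, but evaluating it requires the prior and the measurement distribution. Building on [2], [3], Habi, Messer and Bresler [1] learn it from parameter–measurement pairs. Their Measurement-Prior Approach fits the Fisher score of a single snapshot and then gives a bound for any number of snapshots. They prove consistency when the score is realizable, training finds a global optimum, and the data set grows without limit. They leave open whether the learned quantity can be made a valid lower bound, and whether the learned score yields a maximum likelihood estimator.

With limited data or computation, a learned score misses part of the information, so an estimator that knows the model can beat the learned bound. However, the designer of the estimator has the same limitations. The relevant question is whether a *learned* estimator can beat the best *learned* bound. This seems possible. An estimator may process all snapshots jointly and only has to return $d$ numbers, whereas the score is a function on a possibly huge space. Indeed, one can test between two unknown distributions without learning them [4].

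Several works go from learned features to estimators. The classical ones are estimating functions [5] and indirect inference [6]. Recent ones use linear Fisher information [7], structured score matching [8], meta-learning [9], and Deep Sets [10]. They analyze particular constructions, and our attainability theorem is of this kind.

In the reverse direction, the closest result is due to Klaassen [11]. For i.i.d. observations, he shows that the influence function of a locally asymptotically linear estimator can be estimated consistently, and he proves a converse. We use the same starting idea, the Hájek projection [12]. Our setting adds three difficulties. The estimator is arbitrary, the training set contains no samples at the parameter of interest, and a sharp result can afford only a vanishing fraction of extra data. We handle these by evaluating the estimator on *signed* empirical measures. This extends the known smoothing effect of bagging [14].

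The main contributions are as follows. The assumptions are stated in Section II.

- We prove that every estimator yields a score model whose learned bound the estimator obeys. Given a pilot, every score model yields an estimator that attains its learned bound. Neither result needs realizability, and no constant depends on the measurement space.
- For classes with a pilot that contain the relabelings of a model, we determine when the true CRB is attainable. The cost is that of learning the score, plus a calibration cost of order $n^{1+d/(2\beta)}$. To our knowledge, this is the first such characterization for general classes.
- We obtain explicit thresholds for continuous and quantized measurements, and an exact limit in an example where the true CRB is out of reach.

Section II gives the background, and Section III describes the two conversions. Section IV states the results, Section V gives examples, and Section VI concludes. Proofs are in the Appendix.

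## II. Notation and Background

### A. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. The projection of $y$ onto the centered ball of radius $\Lambda$ is $[y]_\Lambda$.

A *model* consists of a prior density $\pi$ on $\Theta=[0,1]^d$ and laws $P_\theta$, with jointly measurable densities $p_\theta$, on a measurable space $\mathcal X$. The $L^q(P_\theta)$ norm is $\|\cdot\|_{\theta,q}$. A *pair* is a draw $\theta\sim\pi$, $X\sim P_\theta$. At test time a new $\theta\sim\pi$ is drawn, and $n$ i.i.d. snapshots from $P_\theta$ are observed.

### B. The Cramér–Rao Bound

Fix $\beta>1$, $L\ge1$ and $M\ge dL^2+1$. Positive constants $c,C$ depend only on $d,\beta,L,M$ unless stated otherwise.

**Assumption II.1 (Regularity).**

1. The density $\pi$ is $L$-Lipschitz and $1/L\le\pi\le L$.
2. The laws $P_\theta$ are mutually absolutely continuous. For every $\theta$ there is a polynomial $Q_\theta(v)=1+\sum_{1\le|\alpha|<\beta}c_{\theta,\alpha}(x)v^\alpha$ with $\|c_{\theta,\alpha}\|_{\theta,2\beta}\le L$ and
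$$\|p_{\theta'}/p_\theta-Q_\theta(\theta'-\theta)\|_{\theta,2\beta}\le L|\theta'-\theta|^\beta\quad\text{for all }\theta'.$$
3. $\|p_\theta-p_{\theta'}\|_1\ge|\theta-\theta'|/L$ for all $\theta,\theta'$.

No smoothness in $x$ is assumed. The linear coefficients of $Q_\theta$ form the Fisher score $s_\theta$. At interior points, $E_\theta s_\theta=0$ and the information $J(\theta)=E_\theta s_\theta s_\theta^T$ satisfies $L^{-2}I\preceq J\preceq dL^2I$.

Some results also use the following assumption.

**Assumption II.2 (Pilot).** A statistic $u$ with values in the unit ball of a Euclidean space is given, and $|E_\theta u-E_{\theta'}u|^2\ge|\theta-\theta'|^2/M$ for all $\theta,\theta'$. The function $\theta\mapsto E_\theta u$ is not given.

For an estimator $T:\mathcal X^n\to\Theta$, the normalized risk and normalized squared bias are
$$R(T)=nE|T-\theta|^2,\qquad A(T)=n\int|E_\theta T-\theta|^2\pi(\theta)\,d\theta .$$
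Any random seed of $T$ is counted as part of its training. The benchmark for $R(T)$ is the prior-averaged CRB
$$B_0=\int\operatorname{tr}J(\theta)^{-1}\pi(\theta)\,d\theta .$$
The bound in [1] averages $J$ before inverting it. We invert first, because that is the form attainable for large $n$.

### C. Fisher Score Matching and the Learned Bound

For a vector function $g$, let $G_\theta(g)=E_\theta[g\,s_\theta^T]$. This is the Jacobian of $\theta\mapsto E_\theta g$. A *score model* is any measurable family $f_\theta:\mathcal X\to\mathbb R^d$. Its learned information is
$$F_f(\theta)=G_\theta(f_\theta)+G_\theta(f_\theta)^T-E_\theta f_\theta f_\theta^T=J(\theta)-E_\theta(f_\theta-s_\theta)(f_\theta-s_\theta)^T. \tag{1}$$

The population Fisher score matching objective of [1] is $-\int\operatorname{tr}F_f\,\pi$. If no linear map of its output improves $f_\theta$, then $F_f=E_\theta f_\theta f_\theta^T$, which is the matrix averaged in [1].

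We define the *learned bound* by
$$B(f)=\int B_f(\theta)\pi(\theta)\,d\theta,\qquad B_f(\theta)=\min\{\operatorname{tr}F_f(\theta)^{-1},M\}, \tag{2}$$
with $B_f=M$ if $F_f$ is undefined or not positive definite. The cap $M$ is the risk that a pilot alone guarantees.

The gap to the true bound is comparable to the truncated score error (Appendix A):
$$c\,\mathcal L(f)\le B(f)-B_0\le C\,\mathcal L(f),\qquad \mathcal L(f)=\int\min\{1,E_\theta|f_\theta-s_\theta|^2\}\,\pi(\theta)\,d\theta. \tag{3}$$

## III. The Two Conversions: Overview

Put $N_0(n)=n^{1+d/(2\beta)}$. The procedures use tuning constants $\lambda\in(0,1]$, $\Lambda\ge1$ and $k\in\mathbb N$. They do not use $\pi$ or $P_\theta$.

### A. Stencils

Training parameters almost never equal a prescribed point $\vartheta$, so we imitate $P_\vartheta$ by interpolation. Let $\nu$ be the dimension of the space of polynomials of degree less than $\beta$. Fix disjoint closed cubes $U_1,\dots,U_\nu\subset(0,1)^d$ such that any choice of one point from each admits unique interpolation. Small cubes around one such set of points will do. If $\beta\le2$, we also require the convex hull of every choice to contain the center of the unit cube.

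Let $h=(nk^2)^{-1/(2\beta)}$. A *pool* is a set of $Cnkh^{-d}=Ck^{1+d/\beta}N_0(n)$ pairs. Take a cube of side $h$ in $\Theta$ that contains $\vartheta$, centered at $\vartheta$ when possible, and rescale the $U_j$ into it. A *stencil* consists of $\nu$ pairs $(\theta_j,X_j)$, with one parameter in each rescaled cube. Its Lagrange polynomials $\ell_j$ define two signed measures,
$$\sum_j\ell_j(\vartheta)\,\delta_{X_j}\qquad\text{and}\qquad\sum_j\nabla\ell_j(\vartheta)^T\,\delta_{X_j}.$$

Select $nk$ disjoint stencils, looking only at the parameters. Average the first measures in blocks of $k$ to obtain $\mu_1,\dots,\mu_n$, each of total mass one. Let $\mu$ be the average of these, and let $\mu'$ be the average of all the second measures. If there are too few stencils, the quantities built from them are set to zero.

Each conversion uses two independent pools.

### B. From an Estimator to a Score Model

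First average $T$ over permutations of its arguments.

**1) Influence Step.** With the first pool at $\vartheta$, compute
$$\hat\psi_\vartheta(x)=n\int T(x,x_2,\dots,x_n)\,d\mu_2\cdots d\mu_n-n\int T\,d\mu_1\cdots d\mu_n, \tag{4}$$
and set $g_\vartheta=[\hat\psi_\vartheta]_\Lambda$.

**2) Smoothing Step.** Let $\kappa_r$ be a fixed smooth probability kernel, rescaled to have support of radius $r=n^{-1/4}$. Let $\Theta^\circ$ be the set of points at distance more than $r+h$ from the boundary. For $\theta\in\Theta^\circ$, put $\bar g_\theta=\int\kappa_r(\vartheta-\theta)g_\vartheta\,d\vartheta$.

**3) Normalization Step.** Let $\hat m$ and $\hat\Sigma$ be the mean and covariance of $\bar g_\theta$ under the second pool's measure $\mu$ at $\theta$. Return
$$f_\theta=(\hat\Sigma+\lambda I)^{-1}(\bar g_\theta-\hat m).$$
Set $f_\theta=0$ where this is undefined.

### C. From a Score Model to an Estimator

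**1) Localization Step.** Average $u$ over the first $\lceil n/\log n\rceil$ snapshots. On a grid of mesh about $n^{-1/2}$, find the point $\tilde\theta$ at which the first pool's estimate $\mu u$ is closest to this average. Partition $\Theta$ into cubes of side $\rho\asymp n^{-1/2}\log^2n$. Draw $\vartheta$ uniformly from the cube that contains $\tilde\theta$.

**2) Calibration Step.** Consider the two statistics $\phi=[f_\vartheta]_\Lambda$ and $\phi=u$. For each, use the second pool at $\vartheta$ to compute $\hat m=\mu\phi$, $\hat G=\mu'\phi$ and the covariance $\hat\Sigma$ under $\mu$. Let $H$ be the pseudoinverse of $\hat G$, and call $\phi$ *usable* if $H\hat G=I$ and $\|H\|\le4M$. Choose the first statistic if it is usable and $\operatorname{tr}(H\hat\Sigma H^T)\le M$. Otherwise choose $u$ if it is usable. If neither is chosen, return $\vartheta$.

**3) Correction Step.** Let $\bar\phi$ be the average of $\phi$ over the remaining snapshots. Return the projection onto $\Theta$ of
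$$\vartheta+H(\bar\phi-\hat m). \tag{5}$$

## IV. Theoretical Results

### A. Validity and Attainability

In the next two theorems, $\varepsilon>0$ is arbitrary. The constant $C_\varepsilon$ and the tuning constants depend only on $\varepsilon,d,\beta,L,M$. We assume that $n\ge C_\varepsilon$ and that the conversion receives $N'=\lceil C_\varepsilon N_0(n)\rceil$ fresh pairs. Expectations are over the randomness of the conversion.

**Theorem IV.1 (Validity).** *For every model satisfying Assumption II.1 and every estimator $T$, the score model of Section III-B satisfies*
$$E\,B(f)+\min\{1,A(T)\}\le R(T)+\varepsilon .$$

**Theorem IV.2 (Attainability).** *For every model satisfying Assumptions II.1 and II.2 and every score model $f$, the estimator of Section III-C satisfies*
$$E\,R(T)\le B(f)+\varepsilon .$$

The proofs are in Appendices C and D. Theorem IV.1 does not make the bound of a poorly trained network valid. It says that an estimator that beats a learned bound can be turned into a score model that closes the gap.

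Both theorems hold model by model, however their input was trained. In particular, $T$ may be biased, discontinuous, or trained on groups of snapshots. Composing the two conversions turns an estimator for one large number of snapshots into an estimator for any other large number, increasing the expected normalized risk by at most $2\varepsilon$.

For a class $\mathcal P$ of models, define
$$R^*(n,N)=\inf\sup_{\mathcal P}E\,R(T),\qquad B^*(N)=\inf\sup_{\mathcal P}E\,B(f),$$
where the infima run over all learning rules that use $N$ pairs. Applying the theorems to the outputs of such rules gives the following.

**Corollary IV.3.** *Suppose that all models in $\mathcal P$ satisfy Assumptions II.1 and II.2 with a common pilot. Then, for $n\ge C_\varepsilon$ and $N\ge N'$,*
$$B^*(N+N')-\varepsilon\le R^*(n,N)\le B^*(N-N')+\varepsilon .$$

In the range $1\ll n\ll N^{2\beta/(2\beta+d)}$ we have $N'=o(N)$. There, one single-snapshot learning problem governs the best mean square error for all $n$, including its leading constant.

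The conversions also preserve computational efficiency.

**Proposition IV.4 (Computation).** *For fixed constants, the conversion of Theorem IV.2 needs polynomially many arithmetic operations and calls to $f$ and $u$. For $\beta\le2$, Theorem IV.1 holds with a score model that is evaluated by $\mathrm{poly}(n)$ operations and calls to $T$. For $\beta>2$, the same holds with $C_\varepsilon n^{1+d/4}$ fresh pairs.*

### B. Calibration Cost

Let $0<a\le1/2$, and let $\delta$ be a smooth real function, compactly supported in the interior of $\Theta$, with Hölder norm $\|\delta\|_{C^\beta}\le a$. The map $\tau\mapsto\tau+\delta(\tau)e_1$ is a diffeomorphism of $\Theta$. The corresponding *$a$-relabeling* of a model keeps the prior and assigns the law $P_\tau$ to the parameter $\tau+\delta(\tau)e_1$. It describes the same instrument with a slightly distorted scale.

**Theorem IV.5 (Calibration Lower Bound).** *Fix a model satisfying Assumption II.1. For every rule that learns an estimator from $N\ge1$ pairs, there is an $a$-relabeling under which*
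$$E\min\{1,A(T)\}\ge c_a\min\{1,\;nN^{-2\beta/(2\beta+d)}\},$$
*where $c_a>0$ depends only on $a,d,\beta,L$.*

This is the usual nonparametric regression rate [15]. By Theorem IV.1, this error is paid *in addition to* the CRB.

### C. Sample Complexity

Let $\mathcal P_n$ be a sequence of classes, whose measurement spaces may grow arbitrarily with $n$. We use two definitions.

- The *CRB is attainable with $N_n$ pairs* if some learning rules achieve $\sup_{\mathcal P_n}(E\,R(T)-B_0)\le o(1)$.
- The *score is learnable with $N_n$ pairs* if some learning rules achieve $\sup_{\mathcal P_n}E\,\mathcal L(f)\to0$.

**Theorem IV.6 (Sample Complexity of Attaining the CRB).** *Suppose that each $\mathcal P_n$ satisfies Assumptions II.1 and II.2 with a common pilot and contains all $a$-relabelings of some model. Suppose that $d,\beta,L,M,a$ do not depend on $n$. Then the following are equivalent.*

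1. *The CRB is attainable with $(1+o(1))N_n$ pairs.*
2. *The score is learnable with $(1+o(1))N_n$ pairs, and $N_n/n^{1+d/(2\beta)}\to\infty$.*

Here $(1+o(1))N_n$ means some sequence asymptotic to $N_n$. Theorems IV.5 and IV.6 are proved in Appendix F.

The complexity of the measurement enters only through score learning, and the number of snapshots enters only through calibration. The two costs add rather than multiply.

This also clarifies the role of the physics-encoded form $p(x\mid\mathcal M(\theta))$ of [1]. If $\mathcal M$ is injective and the conditional law is otherwise unrestricted, every relabeling has the same form. Such an encoding can help in learning the score, but by itself it does not reduce the calibration cost.

## V. Measurement Model Examples

The proofs for this section are in Appendix G. Corollaries V.1 and V.3 do not assume a pilot, because one can be learned.

### A. Continuous Measurements

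**Corollary V.1.** *Let $\mathcal P$ be a fixed class that satisfies Assumption II.1 and contains the $a$-relabelings of some model. Suppose that the set of all its laws $P_\theta$ is totally bounded in total variation. Then the CRB is attainable with $N_n$ pairs if and only if $N_n/n^{1+d/(2\beta)}\to\infty$.*

Total boundedness holds, for example, for bounded equicontinuous densities on a cube of any fixed dimension. Neither that dimension nor the smoothness in $x$ affects the threshold.

### B. One-Bit Sensors with Unknown Polarity

Let $\pi$ be uniform and let $X=(Y,W,Z)$. Given $\theta$:

- $Y_1,\dots,Y_d$ are independent bits with means $(1+\theta_j)/3$, independent of $(W,Z)$.
- $W$ is a uniform index among $K$ sensors.
- Given $W$, the reading $Z\in\{\pm1\}$ has mean $\sigma_W\theta_1/2$, where $\sigma\in\{\pm1\}^K$ is unknown.

The likelihood ratios are polynomials with bounded coefficients. Thus both assumptions hold for every $\beta$, uniformly in $K$, with $u=Y/\sqrt d$ and sufficiently large $L,M$.

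Let $m=\tanh\sum_{j\le Q}Z_j\operatorname{artanh}(t_j/2)$. Here $Q$ is Poisson with mean $\alpha$ and is independent of the i.i.d. pairs $(t_j,Z_j)$, in which $t_j$ is uniform on $[0,1]$ and $Z_j=\pm1$ has conditional mean $t_j/2$. Define
$$J_\alpha(t)=\frac1{(1+t)(2-t)}+E\frac{m^2}{4-t^2m^2}.$$

**Proposition V.2.** *If $n\to\infty$, $N_0(n)=o(K)$ and $N/K\to\alpha\in(0,\infty)$, then*
$$R^*(n,N)\to\frac{13(d-1)}6+\int_0^1\frac{dt}{J_\alpha(t)} .$$

Since $\beta$ is arbitrary, this covers $n\le K^{1-\eta}$ for any $\eta>0$. The true bound $B_0$ is the same expression with $m^2=1$. For every finite $\alpha$, the limit is therefore the best learned bound, and it strictly exceeds $B_0$.

### C. General Quantized Measurements

**Corollary V.3.** *Let $L$ be sufficiently large in terms of $d$ and $\beta$. Let $\mathcal P_n$ consist of all models on $K_n\ge2^d$ outcomes that satisfy Assumption II.1. Then the CRB is attainable with $N_n$ pairs if and only if*
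$$\frac{N_n}{K_n+n^{1+d/(2\beta)}}\to\infty .$$

## VI. Conclusions

For smooth identifiable models with a pilot, learning an estimator and learning a Cramér–Rao bound are the same problem once the training set exceeds the calibration size $n^{1+d/(2\beta)}$. The best learned bound is then both a limit on learned estimators and attainable by one, even when it differs from the true bound.

The results require a fixed parameter dimension, a prior bounded away from zero, and many snapshots. They do not describe the threshold region at small $n$. Classes that exclude relabelings, such as parametric ones, may have a smaller calibration cost, and characterizing that cost in general remains open.

## Appendix

In Appendices A–E, $o(1)$ refers to $n\to\infty$ with the tuning constants fixed. It is uniform in the model, in $T$, and in $f$.

### A. Preliminary Estimates

Let $\bar\beta=\min\{\beta,2\}$. For $|g|\le\Lambda$, Assumption II.1 gives $|G_\theta(g)|\le C\Lambda$ and
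$$\begin{aligned}|E_{\theta'}g-E_\theta g-G_\theta(g)(\theta'-\theta)|&\le C\Lambda|\theta'-\theta|^{\bar\beta},\\ |G_{\theta'}(g)-G_\theta(g)|&\le C\Lambda|\theta'-\theta|^{\bar\beta-1}.\end{aligned} \tag{6}$$
For the second line, compare the affine approximations at $\theta$ and $\theta'$ on a nearby cube of side comparable to $|\theta'-\theta|$.

Let $q<2$ be the exponent conjugate to $2\beta$. For $g\in L^2(P_\theta)$ we have $E_\theta|g|^q1_{\{|g|>\Lambda\}}\le\Lambda^{q-2}E_\theta|g|^2$. Hölder's inequality then gives
$$|G_\theta(g)-G_\theta([g]_\Lambda)|\le C(1+E_\theta|g|^2)\,\Lambda^{1/\beta-1}. \tag{7}$$

*Proof of (3).* Put $\mathcal E=J-F_f\succeq0$. If $F_f\succ0$, then $F_f^{-1}-J^{-1}\succeq J^{-1}\mathcal EJ^{-1}$. Also $M-\operatorname{tr}J^{-1}\ge1$. These give the lower bound. If $\operatorname{tr}\mathcal E\le1/(2L^2)$, then $\operatorname{tr}(F_f^{-1}-J^{-1})\le2L^4\operatorname{tr}\mathcal E$. Otherwise use $B_f\le M$. ∎

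**Lemma A.1 (Stencils).** *At any given $\vartheta$, a pool contains $nk$ disjoint stencils with probability at least $1-\nu e^{-nk}$. Condition on parameters for which it does. Then every stencil satisfies*
$$\Big\|\sum_j\ell_j(\vartheta)\frac{p_{\theta_j}}{p_\vartheta}-1\Big\|_{\vartheta,2}\le Ch^\beta, \tag{8}$$
*and, for $|g|\le\Lambda$,*
$$E|\mu g-E_\vartheta g|^2\le\frac{C\Lambda^2}{nk},\qquad E|\mu'g-G_\vartheta(g)|^2\le\frac{C\Lambda^2}{nkh^2}. \tag{9}$$

*Proof.* For a large enough pool constant, the count in each rescaled $U_j$ is binomial with mean at least $8nk$. The first claim follows from Chernoff's bound.

By compactness, $|\ell_j(\vartheta)|\le C$ and $|\nabla\ell_j(\vartheta)|\le C/h$. Interpolation reproduces $Q_\vartheta$, whose value at zero is $1$ and whose gradient at zero is $s_\vartheta$. This proves (8), and it bounds the two biases in (9) by $C\Lambda h^\beta$ and $C\Lambda h^{\beta-1}$. The stencils are conditionally independent and $h^{2\beta}\le1/(nk)$, so (9) follows. ∎

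### B. Recovering the Influence Function

The next lemma is the key step. It shows that a constant number of samples per argument of $T$ suffices, however unstable $T$ is.

**Lemma A.2 (Signed Bagging).** *Let $P$ be a probability law and let $T:\mathcal X^n\to\mathbb R^d$ be bounded and symmetric. Under $P^n$, put*
$$\psi(x)=n\big(E[T\mid X_1=x]-ET\big),\qquad v=nE|T-ET|^2 .$$
*Let $\mu_1,\dots,\mu_n$ be independent random signed measures of total mass one and bounded variation. Suppose that for every bounded real $g$ with $Pg=0$,*
$$|E\mu_jg|^2\le b^2Pg^2,\qquad\operatorname{Var}(\mu_jg)\le w\,Pg^2 .$$
*If $\gamma=w+nb^2\le1/2$, then the function (4) satisfies $E\|\hat\psi-\psi\|_{L^2(P)}^2\le10\gamma v$.*

*Proof.* All function norms below are $L^2$ norms under products of $P$. Write the Hoeffding decomposition [13] as $T=\sum_{S\subset\{1,\dots,n\}}T_S$. Each $T_S$ depends only on the variables in $S$ and is centered in each of them, so the terms are orthogonal. Put $W_j=\sum_{|S|=j}\|T_S\|^2$. Then $\sum_{j\ge1}W_j=v/n$.

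For $S\subset\{2,\dots,n\}$, let $V_S=T_{S\cup\{1\}}$. By symmetry,
$$\sum_{|S|=j}\|V_S\|^2=\frac{j+1}nW_{j+1}. \tag{10}$$
Let $\mu_S$ denote integration of the variables in $S$ against their measures, and put $D_j=\sum_{|S|=j}\mu_SV_S$. This is a $P$-centered function of $x_1$. Since the measures have mass one,
$$\hat\psi=\Psi-\mu_1\Psi,\qquad\Psi=n\sum_{j\ge0}D_j,\qquad nD_0=\psi .$$

Write $\mu_i=m_i+\eta_i$ with $m_i=E\mu_i$. Expanding the products gives
$$D_j=\sum_{S'}\eta_{S'}\Big(\sum_{S\supset S',\,|S|=j}m_{S\setminus S'}V_S\Big).$$
The terms with different $S'$ are orthogonal in expectation, because the $\eta_i$ are independent and centered.

Now integrate one variable at a time. Each $\eta_i$ multiplies the expected squared norm by at most $w$, and each $m_i$ multiplies it by at most $b^2$. The inner sum has at most $n^{j-|S'|}$ terms. By the Cauchy–Schwarz inequality and (10),
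$$E\|D_j\|^2\le\sum_{|S|=j}\|V_S\|^2\sum_{S'\subset S}w^{|S'|}(nb^2)^{j-|S'|}=\gamma^j\,\frac{j+1}nW_{j+1}.$$

The Minkowski and Cauchy–Schwarz inequalities now give
$$E\|\Psi-\psi\|^2\le v\sum_{j\ge1}(j+1)\gamma^j\le6\gamma v,\qquad E\|\Psi\|^2\le v\sum_{j\ge0}(j+1)\gamma^j\le4v .$$
Finally, $\mu_1$ is independent of $\Psi$, so $E|\mu_1\Psi|^2\le(w+b^2)\,4v\le4\gamma v$. The constant $\mu_1\Psi$ is orthogonal to $\Psi-\psi$, so the two errors add. ∎

### C. Proof of Theorem IV.1

If $R(T)>M+1$, the claim follows from $B(f)\le M$. Assume therefore that $R(T)\le M+1$. Symmetrization preserves the bias and does not increase the variance, so we take $T$ symmetric. Put
$$t(\theta)=E_\theta T,\qquad v(\theta)=nE_\theta|T-t(\theta)|^2,\qquad V=\int v\,\pi=R(T)-A(T).$$
Let $\psi_\theta$ be the function of Lemma A.2 under $P_\theta$. Orthogonality and differentiation of the product likelihood give
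$$E_\theta|\psi_\theta|^2\le v(\theta),\qquad\nabla t(\theta)=E_\theta\Big[T\sum_is_\theta(X_i)^T\Big]=G_\theta(\psi_\theta). \tag{11}$$
The function $t$ is Lipschitz, since $T$ is bounded. Also $\int v\,d\theta\le C$ and $\int|t(\theta)-\theta|\,d\theta\le Cn^{-1/2}$.

*Step 1: Influence.* Fix $\vartheta$ and condition on the parameters of the first pool. Each selected measurement has a density $y$ relative to $P_\vartheta$ with $E_\vartheta|y-1|^{2\beta}\le Ch^{2\beta}$. Define the probability density
$$y^*=\min\{y,2\}+E_\vartheta(y-2)_+\le3 .$$
Both $(y-2)_+$ and $(y-2)_+^2$ are at most $|y-1|^{2\beta}$. Hence the two laws are within $Ch^{2\beta}$ in total variation, and $\|y^*-y\|_{\vartheta,2}\le Ch^\beta$.

We may therefore couple all $\nu nk$ measurements to independent draws from the modified laws. The coupling fails with probability at most $Cnkh^{2\beta}=C/k$.

For the modified draws, (8) and $y^*\le3$ verify the hypotheses of Lemma A.2 with $b=Ch^\beta$ and $w=C/k$. Thus $\gamma\le C/k$, which is at most $1/2$ for large $k$. Clipping is a contraction and bounds the error on the failure events. Consequently,
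$$E\|g_\vartheta-[\psi_\vartheta]_\Lambda\|_{\vartheta,2}^2\le C\big(v(\vartheta)+\Lambda^2\big)/k. \tag{12}$$

*Step 2: Smoothing.* By Jensen's inequality, $E_\theta|\bar g_\theta|^2\le\int\kappa_r(\vartheta-\theta)E_\theta|g_\vartheta|^2d\vartheta$. Integrate against $\pi$. Replacing $E_\theta$ by $E_\vartheta$ and $\pi(\theta)$ by $\pi(\vartheta)$ costs at most $C\Lambda^2r$. Then (11) and (12) give
$$E\int_{\Theta^\circ}E_\theta|\bar g_\theta|^2\,\pi(\theta)\,d\theta\le V+C\Lambda^2k^{-1/2}+o(1). \tag{13}$$

Next consider $G_\theta(\bar g_\theta)=\int\kappa_r(\vartheta-\theta)G_\theta(g_\vartheta)\,d\vartheta$. Replace $G_\theta(g_\vartheta)$ successively by $G_\vartheta(g_\vartheta)$, by $G_\vartheta([\psi_\vartheta]_\Lambda)$, and by $G_\vartheta(\psi_\vartheta)=\nabla t(\vartheta)$. The three errors are bounded by (6), (12) and (7), respectively. Integration by parts gives
$$\int\kappa_r(\vartheta-\theta)\nabla t(\vartheta)\,d\vartheta=I-\int\big(t(\vartheta)-\vartheta\big)\nabla\kappa_r(\vartheta-\theta)^Td\vartheta .$$
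The last term has $L^1(d\theta)$ norm at most $C/(r\sqrt n)=o(1)$. Therefore
$$E\int_{\Theta^\circ}|G_\theta(\bar g_\theta)-I|\,\pi(\theta)\,d\theta\le C\Lambda^{1/\beta-1}+C\Lambda k^{-1/2}+o(1). \tag{14}$$

*Step 3: Normalization.* Let $m,\Sigma$ be the mean and covariance of $\bar g_\theta$ under $P_\theta$, and put
$$e=|G_\theta(\bar g_\theta)-I|+|\hat m-m|+|\hat\Sigma-\Sigma| .$$
By (9), the last two terms have expectation $o(1)$.

Let $\Gamma=(\Sigma+\lambda I)^{-1}$. If $e=0$, then (1) gives $F_f=2\Gamma-\Gamma\Sigma\Gamma\succeq\Gamma$. If $\operatorname{tr}\Sigma\le M$ and $e\le c_\lambda$, the same calculation gives $F_f\succeq\Gamma-C_\lambda eI$, while $\Gamma\succeq I/(M+\lambda)$. The constants $c_\lambda,C_\lambda$ do not depend on $\Lambda$ or $k$. Using the cap in all other cases, we obtain
$$B_f(\theta)\le\operatorname{tr}\Sigma+d\lambda+C_\lambda e .$$

Integrate this inequality, using (13), (14) and $\pi(\Theta\setminus\Theta^\circ)=o(1)$:
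$$E\,B(f)\le V+d\lambda+C_\lambda\Lambda^{1/\beta-1}+C_\lambda\Lambda^2k^{-1/2}+o(1).$$
Choose $\lambda$, then $\Lambda$, then $k$, and finally $C_\varepsilon$, so that the right side is at most $V+\varepsilon$. ∎

### D. Proof of Theorem IV.2

*Step 1: Clipping.* Suppose that $B_f(\vartheta)<M$. Write $F=F_f(\vartheta)$, $G=G_\vartheta(f_\vartheta)$ and $S=E_\vartheta f_\vartheta f_\vartheta^T$. By (1), $\operatorname{tr}S\le C$ and $G+G^T\succeq F\succeq I/M$. Hence $\|G^{-1}\|\le2M$. Moreover,
$$GF^{-1}G^T-S=(G-F)F^{-1}(G-F)^T\succeq0 .$$
The statistic $g=[f_\vartheta]_\Lambda$ has $\operatorname{Cov}_\vartheta g\preceq S$. By (7), for large $\Lambda$ the matrix $G_g=G_\vartheta(g)$ therefore satisfies
$$\|G_g^{-1}\|\le3M,\qquad\operatorname{tr}\big(G_g^{-1}(\operatorname{Cov}_\vartheta g)G_g^{-T}\big)\le B_f(\vartheta)+C\Lambda^{1/\beta-1}. \tag{15}$$

*Step 2: Localization.* An average of $j$ independent centered Euclidean vectors of norm at most $z$ has norm above $x$ with probability at most $2e^{-jx^2/(2z^2)}$ [16]. Combine this with Lemma A.1 and a union bound. With probability $1-O(n^{-2})$, the snapshot average and all grid estimates are within $Cn^{-1/2}\log n$ of their targets.

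On this event, Assumption II.2 gives $|\tilde\theta-\theta|\le Cn^{-1/2}\log n$, and so $|\vartheta-\theta|\le C\rho$. The complementary event contributes $o(1)$ to the risk, and we discard it.

The points $\tilde\theta$ and $\theta$ lie in the same cube with probability $1-O(1/\log n)$. Since $\pi$ is Lipschitz, the law of $\vartheta$ is within $o(1)$ of $\pi$ in total variation. Hence
$$E\,B_f(\vartheta)=B(f)+o(1). \tag{16}$$

*Step 3: Correction.* The least singular value of $G_\vartheta(u)$ is at least $M^{-1/2}$. By (9), $u$ is unusable with probability $O(n^{1/\beta-1})$. Since $n\rho^2=O(\log^4n)$, the case in which $\vartheta$ is returned contributes $o(1)$.

Otherwise $H\hat G=I$, and the error of (5) equals
$$H(\bar\phi-E_\theta\phi)+H\big[E_\theta\phi-\hat m-\hat G(\theta-\vartheta)\big].$$
Given $\theta$, $\vartheta$ and the pools, the first term is centered and the second is constant. By (6) and (9), applied to both choices of $\phi$, the second term contributes at most
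$$C\Lambda^2\Big(\frac1k+n\rho^{2\bar\beta}+\frac{\rho^2}{kh^2}\Big)=\frac{C\Lambda^2}k+o(1)$$
to the normalized risk. This step uses $\beta>1$.

The first term contributes $(1+o(1))E\xi$, where $\xi=\operatorname{tr}(H(\operatorname{Cov}_\theta\phi)H^T)\le C\Lambda^2$. By (6) and (9), the estimates used in the selection are uniformly consistent. Thus $\xi\le M+o_P(1)$ for either choice of $\phi$.

If $B_f(\vartheta)<M$, then (15) shows that $g$ is usable with probability $1-o(1)$. It also shows that the estimated trace for $g$ is at most $B_f(\vartheta)+C\Lambda^{1/\beta-1}+o_P(1)$. A usable $g$ is rejected only if that trace exceeds $M$. In every case, therefore,
$$\xi\le B_f(\vartheta)+C\Lambda^{1/\beta-1}+o_P(1).$$
Since $\xi$ is bounded, (16) yields
$$E\,R(T)\le B(f)+C\Lambda^{1/\beta-1}+C\Lambda^2/k+o(1).$$
Choose $\Lambda$, then $k$, then $C_\varepsilon$. ∎

### E. Proof of Proposition IV.4

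Section III-C uses a grid of polynomial size, averages, and linear algebra. This proves the first claim.

For $\beta\le2$, the weights $\ell_j(\vartheta)$ used in the Influence Step are barycentric coordinates of a point in the convex hull, so they are nonnegative. The integrals in (4), including the symmetrization, are then expectations. Replacing them by $n^3$ Monte Carlo draws adds mean square error $O(1/n)$ at each $x$. Replacing the smoothing integral by $n$ random offsets adds mean square error $O(\Lambda^2/n)$. Fix all these seeds at training time. Then (13) and (14) change by $o(1)$, and the rest of the proof is unchanged.

For $\beta>2$, Assumption II.1 also holds with $\beta=2$ and a larger $L$. The proof of Theorem IV.1 works for any fixed cap $M$, so the previous case applies. ∎

### F. Proofs of Theorems IV.5 and IV.6

*Theorem IV.5.* We use Assouad's method [17]. Partition $\Theta$ into cubes of side $w=1/\lceil N^{1/(2\beta+d)}\rceil$. Let $\varphi_j$ be a fixed nonzero smooth bump, rescaled into the interior of cube $j$. For signs $\sigma_j$, put
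$$\delta_\sigma=c_1w^\beta\sum_j\sigma_j\varphi_j,$$
with $c_1$ so small that $\|\delta_\sigma\|_{C^\beta}\le a$. Constants in this proof may depend on $a$.

Each relabeling maps each cube onto itself. Flipping one sign changes the inverse map only on one cube, and by at most $Cw^\beta$. Assumption II.1 gives $\mathrm{KL}(P_\tau\|P_{\tau'})\le C|\tau-\tau'|^2$. The two laws of the training set therefore have divergence at most $CNw^{d+2\beta}\le C$. Every test between two laws has average error at least $\frac14e^{-\mathrm{KL}}$ [17]. Hence, for uniform $\sigma$, the fraction $\Phi$ of signs that any rule gets wrong satisfies $E\Phi\ge c$.

The function $t(\tau)=\int T\,dP_\tau^n$ is determined by the training set and the seed. The change of variables $\theta=\tau+\delta_\sigma(\tau)e_1$ has Jacobian at least $1/2$, so
$$A(T)\ge\frac n{2L}\int\big(t_1(\tau)-\tau_1-\delta_\sigma(\tau)\big)^2d\tau .$$
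On each cube, choose the sign whose bump is closest to $t_1(\tau)-\tau_1$ in $L^2$. A wrong sign contributes at least $cw^{2\beta+d}$ to the integral. Thus $A(T)\ge cnw^{2\beta}\Phi$, and
$$\min\{1,A(T)\}\ge\Phi\min\{1,cnw^{2\beta}\}.$$
Taking expectations and averaging over $\sigma$ proves the claim. ∎

*Theorem IV.6.* Suppose that statement 1 holds. Since $B(f)\ge B_0$, Theorem IV.1 gives $\sup_{\mathcal P_n}E\min\{1,A(T)\}\to0$. Theorem IV.5 then gives $N_n/N_0(n)\to\infty$.

Choose $\varepsilon_n\to0$ so slowly that $C_{\varepsilon_n}\le n$ eventually and $C_{\varepsilon_n}N_0(n)=o(N_n)$. With $o(N_n)$ more pairs, Theorem IV.1 produces score models with $\sup_{\mathcal P_n}(E\,B(f)-B_0)\to0$. By (3), the score is learnable.

Conversely, if statement 2 holds, apply (3) and Theorem IV.2 with the same choice of $\varepsilon_n$. ∎

### G. Proofs for the Examples

**Lemma A.3 (Learning a Pilot and a Score).** *Let $\mathcal P_n$ satisfy Assumption II.1. Suppose that for each fixed $\eta>0$, one can compute from $N_n$ pairs probability densities with $\sup_\theta\|\hat p_\theta-p_\theta\|_1\le\eta$, with probability $1-o(1/n)$ uniformly over $\mathcal P_n$. Then the score is learnable with $N_n$ pairs. Moreover, for some $M$ depending only on $d,\beta,L$, a pilot can be computed with probability $1-o(1/n)$.*

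*Proof.* For the score, take the vector with coordinates $(\hat p_{\theta+\zeta e_i}/\hat p_\theta-1)/\zeta$ and clip it at $\Lambda$. Set it to zero where it is undefined. As $\eta\to0$, the unclipped vector converges to the true difference quotient in $P_\theta$-probability, uniformly over models and over $\theta$ at distance at least $\zeta$ from the boundary. That quotient is within $C\zeta^{\bar\beta-1}$ of $s_\theta$ in $L^2(P_\theta)$. Also $\|s_\theta-[s_\theta]_\Lambda\|_{\theta,2}\le C\Lambda^{1-\beta}$. Choosing $\Lambda$, $\zeta$ and $\eta$ in this order makes $E\mathcal L(f)$ arbitrarily small, and a diagonal choice makes it tend to zero.

For the pilot, let $u_0$ list the indicators of the sets $\{\hat p_z>\hat p_{z'}\}$, where $z,z'$ range over an $\eta$-net of $\Theta$. Using the net points nearest to $\theta$ and $\theta'$ gives
$$|E_\theta u_0-E_{\theta'}u_0|_\infty\ge\frac{|\theta-\theta'|}{2L}-C\eta .$$
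If $|\theta-\theta'|<\zeta<1/2$, there is a parallel segment of length $\zeta$ in $\Theta$ within distance $C\zeta$. By (6), applied coordinatewise, the difference quotients along the two segments differ by at most $C\zeta^{\bar\beta-1}$.

Choose $\zeta$ small and then $\eta\ll\zeta$. The left side is then at least $|\theta-\theta'|/(4L)$ for all pairs. Dividing $u_0$ by the square root of its dimension gives the pilot. ∎

*Corollaries V.1 and V.3, sufficiency.* Use half of the data for Lemma A.3. Partition $\Theta$ into cubes of side $c\eta$. The mixture law of the measurements in a cube is within $Cc\eta$ of each $P_\theta$ in that cube. Except with exponentially small probability, each cube receives a fixed fraction of the pairs.

For $K_n$ outcomes, use the empirical law in each cube. With $j$ samples its mean $L^1$ error is at most $\sqrt{K_n/j}\to0$, and the bounded-differences inequality gives exponential concentration.

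For a totally bounded class, use the minimum-distance estimate over a fixed finite $c\eta$-net $\{q_i\}$. Its $L^1$ error is at most three times the best error in the net, plus four times the largest deviation of the empirical measure over the sets $\{q_i>q_j\}$ [18]. Hoeffding's inequality controls that deviation.

In both cases the failure probability is exponentially small in $N_n\ge n$. Apply Theorem IV.2 with the other half of the data and with $\varepsilon_n\to0$ slowly. A failure of the pilot adds only $nd\cdot o(1/n)=o(1)$ to the risk. ∎

*Proposition V.2.* The matrix $J$ is diagonal. For $j\ge2$ its entries are $1/((1+\theta_j)(2-\theta_j))$, whose reciprocals integrate to $13/6$. For $F\succ0$ we have $\operatorname{tr}F^{-1}\ge\sum_j1/F_{jj}$, and always $(F_f)_{jj}\le J_{jj}$. It remains to maximize $(F_f)_{11}$. For this purpose we may clip the first coordinate of $f$ to a fixed interval containing the range of the true score.

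Take $\sigma$ uniform. Given the training set, the $\sigma_i$ are independent, with means $m_i$. The entry $(F_f)_{11}$ is an average of $K$ bounded terms, each depending on one $\sigma_i$. Its conditional variance is therefore $O(1/K)$.

By (1), its conditional mean is largest when $f$ is the conditional expectation of the score. This replaces the sensor term of the score by $Zm_W/(2+\theta_1Zm_W)$, and the maximum is
$$\frac1{(1+\theta_1)(2-\theta_1)}+\frac1K\sum_i\frac{m_i^2}{4-\theta_1^2m_i^2}.$$
The number of pairs at one sensor converges in law to a Poisson variable with mean $\alpha$, so $m_i^2$ converges in law to $m^2$. Changing one pair changes the displayed average by $O(1/K)$. Hence the expression converges in probability to $J_\alpha(\theta_1)$.

Together with the exact remaining coordinates of the score, this rule has a diagonal $F_f$. By symmetry, its performance is the same for every $\sigma$. Thus $B^*(N)$ converges to the stated limit whenever $N/K\to\alpha$. Since $N'=o(K)$, Corollary IV.3 completes the proof. ∎

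*Corollaries V.1 and V.3, necessity.* The argument for $N_n/N_0(n)\to\infty$ in Appendix F does not use a pilot. It applies directly to Corollary V.1. It also applies to Corollary V.3, because for large $L$ that class contains the $\frac12$-relabelings of the model that observes only $Y$.

Suppose in addition that $N_n/K_n$ is bounded along a subsequence. Along it, $K_n\to\infty$ and $N_0(n)=o(K_n)$. The class contains the model of Section V-B with $\lfloor K_n/2^{d+1}\rfloor$ sensors. By Proposition V.2 and the monotonicity of $R^*$ in $N$, the excess risk stays bounded away from zero. This contradicts attainability, so $N_n/K_n\to\infty$. ∎
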